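# Limits to the coverage accuracy of confidence regions for the location of a peak of a smooth random field

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence regions for the location of a peak are usually computed from the shape of the sample mean at its maximum. We determine how accurate their coverage can be, given $N$ smooth Gaussian fields with known covariance and constant variance, whose mean is strongly concave and lies in a Hölder ball of order $\beta>2$. We consider all regions that use the field only on a shrunken copy of the usual confidence ellipsoid and that contain a somewhat larger copy. Their minimax coverage error has order $N^{-(\beta-2)/2}$ in one dimension, but $N^{-(\beta-2)}$ in every higher dimension.

Under stationarity, and with six derivatives of the mean, we also find the $1/N$ term in the coverage of the asymptotic and Monte Carlo regions of Davenport, Nichols and Schwartzman. The Monte Carlo calibration cancels the noise in the Hessian and leaves a term determined by the shape of the peak. Over symmetric families of quartic peaks, no region that uses only the observed location, height and Hessian, and has asymptotically no more volume, can reduce the worst case of this term.

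*Keywords: Random fields, local maxima, coverage error, minimax lower bounds, Kac–Rice formula.*

## 1 Introduction

In neuroimaging and other fields an image is often summarised by its peaks, and it matters how precisely they are located. Davenport et al. (2022) proved a central limit theorem for the location of a peak of the mean of $N$ random fields and derived a confidence ellipsoid from it. This ellipsoid undercovered in their simulations. For stationary noise they recalibrated it by simulating an inverse Hessian times a gradient, which improved the coverage greatly. They proved that both regions are asymptotically valid. They also asked whether further Taylor terms would help, and whether improvements are possible without stationarity.

The closest later work is that of Green and Taylor (2025), who expanded the Kac–Rice intensity of peaks in order to account for selection. When selection is negligible they bound the coverage error of the ellipsoid by $1/N$, up to logarithmic factors. We know of no earlier lower bound for this problem, and of no rate for the Monte Carlo region. Curvature corrections to ellipsoids are classical in nonlinear regression (Beale, 1960; Hamilton et al., 1982). The criterion we use, worst-case coverage error, comes from Hall and Jing (1995) and Calonico et al. (2022).

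Any limit on accuracy must depend on the information used. If the gradient is evaluated at every candidate location, then the method of Box and Hunter (1954) gives exact coverage. The regions of Davenport et al., and their refinements by Taylor expansion, instead extrapolate from the observed peak. This is also all that can be done from a reported summary of a peak.

In this work we find the minimax coverage error of such regions, for Gaussian noise with known covariance and constant variance (Theorems 3.2 and 3.3). Stationarity is not required. The exponent in dimension $D\ge2$ is twice that in dimension one. The reason is that the extrapolation error, although unobserved, has an observed derivative. When the boundary of the region is connected, an integration by parts over it removes the whole first-order effect of that error.

We then turn to regions based on the Hessian, under stationarity. We show that the Monte Carlo region has error $O(N^{-2})$ at a quadratic peak, but in general only $O(N^{-1})$ (Theorem 4.1). Over symmetric quartic families it is minimax, including the constant, among regions that use the same information and are asymptotically no larger (Theorem 4.2). Proofs are given in the appendices.

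## 2 Model Set-up and Assumptions

### 2.1 Notation

Let $B\subset\mathbb R^D$ be a compact convex set with $0$ in its interior. We observe $Y_n=\mu+\epsilon_n$ on $B$ for $n=1,\dots,N$. With $s=N^{-1/2}$, the sample mean is $\hat\mu=\mu+s\epsilon$, where $\epsilon=s\sum_n\epsilon_n$. Let $\theta$ and $\hat\theta$ maximise $\mu$ and $\hat\mu$ over $B$. Put $\hat H=-\nabla^2\hat\mu(\hat\theta)$ and $\Lambda(t)=\operatorname{cov}(\nabla\epsilon(t))$, and define

$$V(t)=s^{-1}\big|\Lambda(\hat\theta)^{-1/2}\hat H(t-\hat\theta)\big|,\qquad \mathcal E(\varrho)=\{t\in B:V(t)\le\varrho\}.$$

Fix $\alpha\in(0,1)$ and let $r^2$ be the $1-\alpha$ quantile of $\chi^2_D$. The **asymptotic region** is $\mathcal E(r)$. We assume that $r^2>D$, as is the case at all the usual levels. The **coverage error** of a region $C_N$ over a class $\mathcal M$ of means is

$$\operatorname{Err}(C_N;\mathcal M)=\sup_{\mu\in\mathcal M}\big|\mathbb P_\mu(\theta\in C_N)-(1-\alpha)\big|.$$

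Gradients are column vectors and $\partial$ denotes a Jacobian matrix. For a symmetric array $T$, we write $T[x^j]$ for its contraction with $j$ copies of $x$. The standard normal density on $\mathbb R^D$ is $\phi$, the $\chi_D$ density is $p$, and $\operatorname{avg}$ is the uniform average over unit vectors $\omega$. Constants $c,C>0$ and remainder terms are uniform over the class of means.

### 2.2 Assumptions on the Noise

**Assumption 1.** The $\epsilon_n$ are i.i.d. centred Gaussian fields with constant variance and known covariance. They are almost surely $C^\infty$ on a neighbourhood of $B$, and $\Lambda(t)$ is positive definite there.

Thus $\epsilon$ has the law of $\epsilon_1$. Regions may use independent randomisation and are always assumed jointly measurable. The residuals $Y_n-\hat\mu$ are independent of $\hat\mu$ and their law does not involve $\mu$. Our lower bounds therefore also apply to regions that estimate the covariance from the residuals.

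### 2.3 Assumptions on the Signal

**Assumption 2.** For some $\beta>2$, the mean lies in

$$\mathcal M_\beta=\{\mu:\ \|\mu\|_{C^\beta(B)}\le L,\ \ -\nabla^2\mu\succeq\kappa I\text{ on }B,\ \ \theta\in\tfrac12B\}.$$

Here $\kappa>0$, and $L$ exceeds the $C^\beta$ norm of $\mu_0(t)=-\kappa|t|^2$.

For integer $\beta$, the space $C^\beta$ consists of the functions with $\beta$ continuous derivatives. We write $m=\lceil\beta\rceil$.

We will separate the gradient at the true peak from the rest of the noise. Define

$$\psi_t(x)=\Lambda(t)^{-1/2}\,\mathbb E[\nabla\epsilon(t)\,\epsilon(x)],\qquad g=\Lambda(\theta)^{-1/2}\nabla\epsilon(\theta),\qquad \epsilon^\perp=\epsilon-\psi_\theta^Tg.$$

Let $\nabla\psi_t$ be the matrix whose columns are the gradients of the components of $\psi_t$. Then $\nabla\psi_t(t)=\Lambda(t)^{1/2}$, and $\psi_t(t)=0$ because the variance is constant. The vector $g$ is standard normal and independent of $\epsilon^\perp$. Moreover

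$$\hat\mu=f_g:=\mu+s(\epsilon^\perp+\psi_\theta^Tg),\qquad \nabla f_g(\theta)=s\Lambda(\theta)^{1/2}g. \tag{1}$$

We call the data **regular** if $s\|\epsilon^\perp\|_{C^m}\le c_0$ and $s|g|\le c_0$.

**Lemma 2.1.** *Under Assumptions 1 and 2, for small enough $c_0$, the data are regular with probability $1-O(e^{-cN})$. For regular data the following hold.*

1. *$\|f_g\|_{C^\beta}\le2L$ and $-\nabla^2f_g\succeq\kappa I/2$. The maximiser $\hat\theta=\tau(g)$ lies in $\frac34B$ and is the only critical point.*
2. *With $\epsilon^\perp$ held fixed, $\partial\tau(g)=s\hat H^{-1}\nabla\psi_\theta(\hat\theta)$.*
3. *$|\hat\theta-\theta|\le Cs|g|$ and $V(\theta)\ge c|g|$. Uniformly for bounded $g$, $V(\theta)=|g|+o(1)$.*

## 3 Local Confidence Regions

### 3.1 A Lower Bound

Fix radii $w$ and $\rho$ with $0\le w<\rho<r$ and $\rho^2>D$.

**Definition 3.1.** A region $C_N$ is **local** if

- (a) it is determined by $\hat\theta$, the derivatives of $\hat\mu$ at $\hat\theta$, the restriction of $\hat\mu$ to the window $\mathcal E(w)$, and an independent random variable;
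- (b) it contains $\mathcal E(\rho)$.

Taking $w=0$ allows any number of Taylor coefficients. Condition (b) excludes devices such as reporting $B$ with probability $1-\alpha$ and the empty set otherwise. There is no other restriction on shape or volume. Let

$$\delta_N=\begin{cases}N^{-(\beta-2)/2},&D=1,\\ N^{-(\beta-2)},&D\ge2.\end{cases}$$

**Theorem 3.2.** *Under Assumptions 1 and 2 there are $c>0$ and $N_0$ such that, for $N\ge N_0$, every local region satisfies*

$$\operatorname{Err}(C_N;\mathcal M_\beta)\ge c\,\delta_N.$$

**Remark 1.** The window may be any proper shrinkage of the asymptotic region, and the threshold $w=r$ is sharp. If $w>r$, the Box–Hunter region $\{t\in\mathcal E(w):|\Lambda(t)^{-1/2}\nabla\hat\mu(t)|\le rs\}$ has error $O(e^{-cN})$, by (1) and Lemma 2.1.

### 3.2 Attaining the Bound

If $w=0$, put $h=0$. If $w>0$, put $h=c_1s$, with $c_1$ so small that for regular data the ball of radius $h$ about $\hat\theta$ lies in $\mathcal E(w)$. Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Write $f^h(x)=\int f(x+hz)K(z)\,dz$.

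We extrapolate the gradient from $x$ to a candidate location $t$ using

$$T_tf(x)=\sum_{j=0}^{m-2}\frac{\nabla^{j+1}f^h(x)[(t-x)^j]}{j!}.$$

On differentiating in $x$ the sum telescopes, so that its Jacobian is

$$M_tf(x)=\frac{\nabla^mf^h(x)[(t-x)^{m-2}]}{(m-2)!}.$$

Applying $T_t$ to the components of $\psi_t$ to form the columns of a matrix, define

$$G(t)=s^{-1}\Lambda(t)^{-1/2}\,T_t\hat\mu(\hat\theta),\qquad J(t)=\Lambda(t)^{-1/2}\big\{M_t\hat\mu(\hat\theta)\,\hat H^{-1}\nabla\psi_t(\hat\theta)+T_t\psi_t(\hat\theta)\big\}.$$

The vector $G(\theta)$ approximates the unobserved pivot $g$. The observed matrix $J(\theta)$ is exactly the Jacobian of $g\mapsto G(\theta)$.

If $D=1$, set $W=|G|$. If $D\ge2$, set

$$W=|G|\left(2-\frac{\operatorname{tr}J-G^TJG/|G|^2}{D-1}\right),$$

with $W=0$ when $G=0$. Our region is

$$C_N^*=\mathcal E(\rho)\cup\{t\in\mathcal E(2r):W(t)\le R\}. \tag{2}$$

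If $\hat H$ is not positive definite, or the ball of radius $h$ about $\hat\theta$ is not contained in $\mathcal E(w)$, we use $\mathcal E(r)$ instead.

We take $R=r$, except when $D\ge2$ and $w=0$. In that case $R$ is an independent variable with a smooth density, compactly supported in $(\rho,2r)$, such that $\mathbb P(|g|\le R)=1-\alpha$. Its support may lie in any fixed neighbourhood of $r$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Suppose that $w>0$, or that $w=0$ and $\beta$ is an integer. Then $C^*_N$ is local and*

$$\operatorname{Err}(C_N^*;\mathcal M_\beta)\le C\delta_N.$$

*Moreover $\mathcal E(R-o(1))\subset C_N^*\subset\mathcal E(R+o(1))$ with probability $1-O(e^{-cN})$.*

In these cases $\delta_N$ is therefore the minimax rate. For $w>0$ it is attained without randomisation and with the same limiting volume as the asymptotic region.

## 4 Asymptotic and Monte Carlo Confidence Regions

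In this section the noise is also stationary. After a linear change of coordinates we may take $\Lambda=I$. Let $\Xi=-\nabla^2\epsilon(0)$ and let $Z\sim\mathcal N(0,I)$ be independent of $\Xi$.

For positive definite $H$, let $r_N(H)$ be the $1-\alpha$ quantile of $|H(H+s\Xi)^{-1}Z|$. For other $H$, put $r_N(H)=r$. The **Monte Carlo region** is $\mathcal E(r_N(\hat H))$. It is the region of Davenport et al. (2022, Section 4.4), with known covariance and an exactly computed quantile.

### 4.1 Coverage

Let $H$, $A$ and $Q$ be the second, third and fourth derivatives of $-\mu$ at $\theta$. Put $\gamma=r^3p(r)/\{D(D+2)\}$ and $P=A[H^{-1}\omega,H^{-1}\omega]\in\mathbb R^D$. Define

$$a=\frac\gamma2\,\mathbb E\Big[2\big(\operatorname{tr}\Xi H^{-1}\big)^2+\|\Xi H^{-1}\|_F^2\Big]>0,$$

$$\begin{aligned}b={}&\gamma\sum_{i,j,k,l}Q_{ijkl}(H^{-1})_{ij}(H^{-2})_{kl}\\&+\frac{r^3p(r)}8\operatorname{avg}\Big[|P|^2-4\,\omega\cdot A[H^{-1}\omega,H^{-1}P]-(D+4-r^2)(\omega\cdot P)^2\Big].\end{aligned}$$

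The term $a$ measures the noise in the Hessian. The term $b$ measures the departure of the peak from a paraboloid and does not involve $\Xi$.

**Theorem 4.1.** *Under Assumption 1 and stationarity, uniformly over $\mu\in\mathcal M_6$,*

$$\mathbb P\big(\theta\in\mathcal E(r)\big)=1-\alpha-\frac{a+b}N+O(N^{-2}),$$

$$\mathbb P\big(\theta\in\mathcal E(r_N(\hat H))\big)=1-\alpha-\frac bN+O(N^{-2}).$$

In particular the Monte Carlo region has error $O(N^{-2})$ at a quadratic peak. The cancellation of $a$ rests on the symmetry of $\mathbb E[\Xi_{ij}\Xi_{kl}]$ in all four indices. The same symmetry underlies the expected Euler characteristic formula for stationary fields (Adler and Taylor, 2007).

### 4.2 Optimality of the Monte Carlo Region

Let $\mathcal F\subset\mathcal M_6$ be a family of means

$$\mu(t)=y-\tfrac12H[(t-\theta)^2]-\tfrac1{24}Q[(t-\theta)^4].$$

Here $(\theta,y,H)$ ranges over a non-empty open set $\mathcal O$, and $Q$ ranges over a non-empty set $\mathcal Q$ with $\mathcal Q=-\mathcal Q$.

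**Theorem 4.2.** *Let Assumption 1 and stationarity hold. Suppose that $C_N$ is determined by $(\hat\theta,\hat\mu(\hat\theta),\hat H)$ and an independent random variable. Suppose also that $\operatorname{vol}C_N\le(1+o_{\mathbb P}(1))\operatorname{vol}\mathcal E(r)$ under each $\mu\in\mathcal F$. Then*

$$\liminf_{N\to\infty}N\operatorname{Err}(C_N;\mathcal F)\ \ge\ \sup_{\mathcal F}|b|.$$

*The Monte Carlo region attains equality. For the asymptotic region the limit is $\sup_{\mathcal F}(a+|b|)$.*

Condition (b) of Definition 3.1 is not needed here. There are such families near $\mu_0$ with $\sup|b|>0$, so these regions have error at least $c/N$ over $\mathcal M_6$. Over the same class, the region (2) has error $O(N^{-2})$ if $D=1$ and $O(N^{-4})$ if $D\ge2$.

## 5 Discussion

For Gaussian noise with known covariance and constant variance, these results answer the two questions of Davenport et al. recalled in the introduction. Under stationarity, no recalibration of their ellipsoid from the same information lowers the worst-case $1/N$ term over $\mathcal F$. Higher derivatives do help, with or without stationarity, and the best resulting rate is $\delta_N$.

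Theorem 4.1 is also consistent with their simulations. Take $D=1$, a peak of the form $ye^{-t^2/2\ell^2}$ near $0$, and noise with covariance $\sigma^2e^{-t^2/2\nu^2}$. Put $\lambda=\ell^2/\nu^2$ and $k=r^3\phi(r)\sigma^2/y^2$. Up to $O(N^{-2})$, the coverages of the asymptotic and Monte Carlo regions are

$$1-\alpha-(3\lambda^2-2\lambda)\frac kN\qquad\text{and}\qquad1-\alpha+2\lambda\frac kN.$$

So wide peaks and rough noise make the asymptotic region undercover, while the Monte Carlo region is conservative by a smaller amount.

Our upper bounds do not include the error from estimating the covariance, and we have not treated Cohen's $d$ or non-Gaussian noise. The results are asymptotic, and we have not assessed (2) numerically. For $w=0$ we leave open the rate at non-integer $\beta$, and whether the random radius is necessary when $D\ge2$.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

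The supremum of a bounded Gaussian process has Gaussian tails (Landau and Shepp, 1970). Since $|g|+\|\epsilon^\perp\|_{C^m}\le C\|\epsilon\|_{C^m}$, the probability bound follows.

For regular data $\|f_g-\mu\|_{C^m}\le Cc_0$. Together with $\mu(t)\le\mu(\theta)-\kappa|t-\theta|^2/2$, this gives part 1 for small $c_0$. Part 2 is the implicit function theorem applied to $\nabla f_g(\tau(g))=0$.

By (1), $s\Lambda(\theta)^{1/2}g=\bar H(\hat\theta-\theta)$, where $\bar H$ is the average of $-\nabla^2f_g$ over the segment from $\theta$ to $\hat\theta$. The eigenvalues of $\bar H$, $\hat H$ and $\Lambda$ lie in $[c,C]$, and $\bar H-\hat H=O(|\hat\theta-\theta|^{\min(1,\beta-2)})$. This gives part 3. ∎

### A.2 Proof of Theorem 3.2

We change the mean so that, away from a small ball about the true peak, the change is identical to a shift of $g$.

*The alternatives.* Choose $d>0$ such that $d\,\|\Lambda(\hat\theta)^{-1/2}\hat H\|<\rho-w$ for all regular data. Let $\chi$ be a smooth function that vanishes near $0$. For $|x|\ge d$ we require $\chi(x)=1$ if $D\ge2$, and $\chi(x)=\operatorname{sign}x$ if $D=1$. Set

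$$\mu_v(t)=\mu_0(t)+s\,\chi(t/s)\,\psi_0(t)^Tv.$$

Since $\psi_0(0)=0$, the derivatives of $\chi(t/s)\psi_0(t)$ of order $j\ge1$ are $O(s^{1-j})$. By interpolation,

$$\|\mu_v-\mu_0\|_{C^\beta}\le Cs^{2-\beta}|v|,\qquad\|\mu_v-\mu_0\|_{C^2}\le C|v|.$$

Take $|v|=\eta=c_2s^{\beta-2}$ with $c_2$ small. For large $N$ we have $\mu_v\in\mathcal M_\beta$, and its maximiser is $0$.

*A coupling.* Let $f_g^v$ denote the field (1) with mean $\mu_v$. Fix $\epsilon^\perp$ and the randomisation, and suppose that $s\|\epsilon^\perp\|_{C^m}\le c_0$ and $s|g|\le c_0/2$.

Let $D\ge2$. The fields $f^v_g$ and $f^0_{g+v}$ are both regular, and they agree outside $B_0=\{|t|\le ds\}$. Suppose that the region computed from one of them misses $0$. By (b), that field has $V(0)>\rho$. By the choice of $d$, it has $V>w$ on $B_0$, so its window is disjoint from $B_0$.

Its maximiser is therefore a critical point of the other field, and hence the maximiser of that field too. The two fields have the same derivatives there, the same window, and the same values on the window. By (a) they give the same region. Thus either both regions miss $0$ or neither does.

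Write $n(g)=\mathbb P_{\mu_0}(0\notin C_N\mid g)$. We have shown that

$$\mathbb P_{\mu_v}(0\notin C_N)=\int n(g)\phi(g-v)\,dg+O(e^{-cN}). \tag{3}$$

Fix $\rho_1\in(\sqrt D,\rho)$. By (b) and Lemma 2.1, $n(g)=O(e^{-cN})$ uniformly on $|g|\le\rho_1$.

*The bound for $D\ge2$.* Write $e_N=\operatorname{Err}(C_N;\mathcal M_\beta)$. Average $\phi(g-v)$ over the $2D$ vectors $v$ of length $\eta$ on the coordinate axes. The result is

$$\phi(g)\Big\{1+\frac{\eta^2}{2D}(|g|^2-D)\Big\},$$

with an error $O(\eta^4)$ in $L^1$. Comparing the corresponding average of (3) with $\int n\phi$ gives

$$2e_N\ge\frac{\eta^2}{2D}\int n(g)(|g|^2-D)\phi(g)\,dg-C\eta^4\ge\frac{\eta^2}{2D}(\rho_1^2-D)(\alpha-e_N)-C\eta^4.$$

Hence $e_N\ge c\eta^2$ for large $N$.

*The bound for $D=1$.* Now $f_g^v$ equals $f^0_{g+v}$ to the right of $B_0$ and $f^0_{g-v}$ to its left. A window disjoint from $B_0$ is an interval, so it lies on one side. The coupling therefore applies to each side separately. With $n_\pm(g)=\mathbb P_{\mu_0}(0\notin C_N,\ \pm\hat\theta>0\mid g)$, it gives

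$$\mathbb P_{\mu_\eta}(0\notin C_N)=\int\{n_+(g)\phi(g-\eta)+n_-(g)\phi(g+\eta)\}\,dg+O(e^{-cN}).$$

For regular data $\hat\theta$ has the sign of $g$. So $n_\pm(g)=O(e^{-cN})$ unless $\pm g>\rho_1$, apart from a set of $g$ with exponentially small probability. Expanding to first order,

$$2e_N\ge\eta\int(n_+-n_-)(g)\,g\,\phi(g)\,dg-C\eta^2\ge\eta\rho_1(\alpha-e_N)-C\eta^2.$$

Hence $e_N\ge c\eta$ for large $N$. None of the constants depends on the region. ∎

### A.3 Proof of Theorem 3.3

The region is local by construction. Put $\eta=s^{\beta-2}$.

*Extrapolation bounds.* Suppose that $\|f\|_{C^\beta}\le C$, $x\in\frac34B$ and $|t-x|\le Cs$. If $h>0$, the standard kernel estimates give $\nabla f^h-\nabla f=O(h^{\beta-1})$, and $\nabla^jf^h=O(h^{\beta-j})$ for $j=m,m+1$. If $h=0$, then $\beta=m$ and $\nabla^mf=O(1)$. In both cases Taylor's theorem gives

$$T_tf(x)=\nabla f(t)+O(s\eta),\qquad M_tf(x)=O(\eta). \tag{4}$$

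When $h>0$, the derivative of $M_tf(x)$ in $x$ is also $O(\eta/s)$.

Apply (4) to $\hat\mu$ and to $\psi_t$. For regular data, uniformly over $t\in\mathcal E(2r)$, we get $|G(t)|=V(t)+o(1)$ and $J(t)=I+O(\eta)$. Hence $W=V+o(1)$ there, which proves the two inclusions.

*Reduction to the pivot.* Condition on $\epsilon^\perp$, with $s\|\epsilon^\perp\|_{C^m}\le c_0$. By Lemma 2.1 there is a constant $r_1>2r$ such that regular data with $|g|>r_1$ never cover $\theta$.

On $|g|\le r_1$, write $G(\theta)=g+e(g)$. Since $T_\theta$ is linear and $f_g$ is affine in $g$, the chain rule and part 2 of Lemma 2.1 give

$$I+\partial e(g)=s^{-1}\Lambda(\theta)^{-1/2}\big\{M_\theta f_g(\tau)\,\partial\tau+s\,T_\theta\psi_\theta(\tau)\big\}=J(\theta). \tag{5}$$

By (1) and (4), both $e$ and $\partial e$ are $O(\eta)$. So $W(\theta)=|g|+O(\eta)$, while $V(\theta)=|g|+o(1)$. For large $N$ it follows that $\theta\in C_N^*$ if and only if $W(\theta)\le R$. This proves the theorem for $D=1$.

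Now let $D\ge2$ and $\omega=g/|g|$. On $\rho/2\le|g|\le r_1$, equation (5) gives

$$W(\theta)=|g|+U(g)+O(\eta^2),\qquad U=\omega\cdot e-\frac{|g|}{D-1}\big(\operatorname{tr}\partial e-\omega^T\partial e\,\omega\big)=O(\eta).$$

By the divergence theorem, $\int_{|g|\le\varrho}\operatorname{tr}\partial e\,dg=\varrho^{D-1}\int\omega\cdot e(\varrho\omega)\,d\omega$. Differentiating in $\varrho$ gives

$$\varrho\operatorname{avg}\big[(\operatorname{tr}\partial e-\omega^T\partial e\,\omega)(\varrho\omega)\big]=(D-1)\operatorname{avg}\big[\omega\cdot e(\varrho\omega)\big].$$

That is,

$$\operatorname{avg}U(\varrho\omega)=0\quad\text{for }0<\varrho<r_1. \tag{6}$$

*The case $w=0$.* The function $F(x)=\mathbb P(R\ge x)$ is smooth, and $F'$ is supported in $(\rho,2r)$. The conditional coverage is therefore

$$\mathbb EF(|g|)+\mathbb E[F'(|g|)U(g)]+O(\eta^2).$$

The first term is $1-\alpha$, and the second vanishes by (6).

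*The case $w>0$.* Compare the factors of $J(\theta)$ at two points $g$ and $g'$. The map $\tau$ is $Cs$-Lipschitz and $f_g-f_{g'}=s\psi_\theta^T(g-g')$. Consequently:

- $M_\theta f_g(\tau)$ and $T_\theta\psi_\theta(\tau)$ change by $O(\eta|g-g'|)$;
- $\hat H^{-1}\nabla\psi_\theta(\tau)$ changes by $O(s|g-g'|+\eta)$, where the term $\eta$ is needed only if $\beta<3$.

The last factor is multiplied by $M_\theta f_g(\tau)=O(\eta)$. Therefore

$$\|\partial e(g)-\partial e(g')\|\le C\eta(|g-g'|+\eta).$$

It follows that $U(g)=U(r\omega)+O(\eta^2)$ whenever $|g|=r+O(\eta)$. The event $W(\theta)\le r$ thus differs from $\{|g|\le r-U(r\omega)\}$ by an event of probability $O(\eta^2)$. In polar coordinates the latter event has probability

$$1-\alpha-p(r)\operatorname{avg}U(r\omega)+O(\eta^2)=1-\alpha+O(\eta^2),$$

by (6). In both cases, integrating over $\epsilon^\perp$ completes the proof. ∎

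## Appendix B. Proofs for Section 4

### B.1 The law of the observed peak

Put $u(x)=-s^{-1}\nabla\mu(\theta+sx)$. Then $\partial u(x)=-\nabla^2\mu(\theta+sx)$ and $\kappa|x|\le|u(x)|\le C|x|$.

**Lemma B.1.** *Under the assumptions of Theorem 4.1, uniformly over $\mu\in\mathcal M_6$ and measurable $F$ with $|F|\le1$,*

$$\begin{aligned}&\mathbb EF\big(s^{-1}(\hat\theta-\theta),\hat\mu(\hat\theta),\hat H\big)\\&\quad=\int_{|x|\le\log N}\mathbb E\Big[F\big(x,\ \mu(\theta+sx)+s\epsilon(0),\ \partial u+s\Xi\big)\det(\partial u+s\Xi)\Big]\phi(u)\,dx+O(N^{-3}).\end{aligned}$$

*Proof.* We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5). Let $X$ be an $\mathbb R^D$-valued Gaussian field on an open subset of $\mathbb R^D$, with $C^2$ paths and non-degenerate marginals. Let $\Psi(t)$ be a bounded continuous functional of $t$ and of a continuous field that is jointly Gaussian with $X$. Then, summing and integrating over a compact set,

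$$\mathbb E\sum_{t:X(t)=0}\Psi(t)=\int\mathbb E\big[\Psi(t)\,|\det\partial X(t)|\ \big|\ X(t)=0\big]\,p_{X(t)}(0)\,dt.$$

Take $X=\nabla\hat\mu$ on $\frac34B$. Let $\Psi$ be $F$ times a continuous cutoff that equals one for $s\|\epsilon\|_{C^2}\le c_3/2$ and zero for $s\|\epsilon\|_{C^2}\ge c_3$. For small $c_3$, whenever the cutoff is positive, $\hat\mu$ is strictly concave and $\hat\theta$ is its only critical point. The left side is then $\mathbb EF+O(e^{-cN})$. The formula is an equality of finite measures, so it extends from continuous to measurable $F$.

On the right side substitute $t=\theta+sx$, so that $p_{X(t)}(0)\,dt=\phi(u)\,dx$. The determinant is bounded where the cutoff is positive, so the range $|x|>\log N$ contributes $O(N^{-3})$. On the remaining range we condition on $\nabla\epsilon(t)=u(x)=O(\log N)$. The cutoff and the absolute value can then be removed with an exponentially small error. Finally, by stationarity, $(\epsilon(t),-\nabla^2\epsilon(t))$ is independent of $\nabla\epsilon(t)$ and has the law of $(\epsilon(0),\Xi)$. ∎

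### B.2 Proof of Theorem 4.1

Expectations over $\Xi$ are restricted to the symmetric event that $s\|\Xi\|$ is below a small constant. This costs $O(e^{-cN})$.

*Two densities.* Let $\Gamma=\Xi H^{-1}$ and define

$$q_1(z)=\mathbb E\,\phi\big((I+s\Gamma)^{-1}z\big),\qquad q_2(z)=\mathbb E\big[\det(I+s\Gamma)\,\phi\big((I+s\Gamma)z\big)\big].$$

Here $q_2$ is the density of the simulated vector $H(H+s\Xi)^{-1}Z$. Both functions are even in $s$. The coefficients of $s^2$ in $q_1/\phi$ and $q_2/\phi$ are, respectively,

$$\mathbb E\big[\tfrac12(z^T\Gamma z)^2-\tfrac12|\Gamma z|^2-z^T\Gamma^2z\big],$$

$$\mathbb E\big[\tfrac12(z^T\Gamma z)^2-\tfrac12|\Gamma z|^2-(\operatorname{tr}\Gamma)z^T\Gamma z+\tfrac12\{(\operatorname{tr}\Gamma)^2-\operatorname{tr}\Gamma^2\}\big].$$

The moment $\mathbb E[\Xi_{ij}\Xi_{kl}]$ is a fourth derivative of the covariance function at zero, so it is symmetric in all its indices. Hence $\mathbb E\Gamma^2=\mathbb E[(\operatorname{tr}\Gamma)\Gamma]$, and the two coefficients are equal.

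We have

$$\operatorname{avg}(\omega^T\Gamma\omega)^2=\frac{(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2+\|\Gamma\|_F^2}{D(D+2)}.$$

So the spherical average of the common coefficient is

$$\frac{\mathbb E[2(\operatorname{tr}\Gamma)^2+\|\Gamma\|_F^2]}{2D(D+2)}\,\big(|z|^4-(D+2)|z|^2\big).$$

Since $(|z|^4-(D+2)|z|^2)\phi=-\operatorname{div}(z|z|^2\phi)$, integration gives

$$\int_{|z|\le r}q_i=1-\alpha-s^2a(H)+O(s^4),\qquad i=1,2. \tag{7}$$

The same calculation holds uniformly for radii near $r$. Inverting it for $q_2$ gives

$$r_N(H)=r+s^2a(H)/p(r)+O(s^4),$$

uniformly on compact sets of positive definite matrices.

*Separating noise and shape.* Let $k=0$ for the asymptotic region and $k(\cdot)=a(\cdot)/p(r)$ for the Monte Carlo region. For a small symmetric matrix $X$ set

$$\mathcal I(s,X)=\int1\big\{|(\partial u+X)x|\le r+s^2k(\partial u+X)\big\}\det(\partial u+X)\,\phi(u)\,dx.$$

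The integral may be taken over a fixed ball, since $\partial u+X\succeq\kappa I/2$. By Lemma B.1 the coverage is $\mathbb E\,\mathcal I(s,s\Xi)+O(s^4)$.

Replace $\mu$ by its Taylor polynomial of degree five. This changes $u$, $\partial u$ and $\mathcal I$ by $O(s^4)$. By the implicit function theorem in polar coordinates, $\mathcal I$ is now smooth near $(0,0)$, uniformly in the Taylor coefficients. The substitution $x\mapsto-x$ shows that it is even in $s$. As $\Xi$ has a symmetric law,

$$\mathbb E\,\mathcal I(s,s\Xi)=\mathbb E\,\mathcal I(0,s\Xi)+\mathcal I(s,0)-(1-\alpha)+O(s^4). \tag{8}$$

The substitution $z=(H+s\Xi)x$ shows that $\mathbb E\,\mathcal I(0,s\Xi)=\int_{|z|\le r}q_1$, which is given by (7).

*The shape term.* In $\mathcal I(s,0)$ use $u=\varrho\omega$ as the variable of integration. It has the standard normal density. From

$$u=Hx+\tfrac s2A[x^2]+\tfrac{s^2}6Q[x^3]+O(s^3)$$

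we obtain

$$(\partial u)x=\varrho\omega+\tfrac12s\varrho^2P+s^2\varrho^3P_2+O(s^3),\qquad P_2=\tfrac13Q[(H^{-1}\omega)^3]-\tfrac12A[H^{-1}\omega,H^{-1}P].$$

Thus $|(\partial u)x|=\varrho+sk_1\varrho^2+s^2k_2\varrho^3+O(s^3)$, where

$$k_1=\tfrac12\,\omega\cdot P,\qquad k_2=\omega\cdot P_2+\tfrac18\{|P|^2-(\omega\cdot P)^2\}.$$

The boundary of the domain of integration is therefore

$$\varrho=r-sk_1r^2+s^2\{(2k_1^2-k_2)r^3+k(H)\}+O(s^3).$$

Now $\operatorname{avg}k_1=0$ and $rp'(r)=(D-1-r^2)p(r)$. Using evenness in $s$ for the remainder,

$$\mathcal I(s,0)=1-\alpha+s^2p(r)k(H)-s^2r^3p(r)\operatorname{avg}\big[k_2-\tfrac12(D+3-r^2)k_1^2\big]+O(s^4).$$

Since

$$\operatorname{avg}\big[\omega\cdot Q[(H^{-1}\omega)^3]\big]=\frac3{D(D+2)}\sum_{i,j,k,l}Q_{ijkl}(H^{-1})_{ij}(H^{-2})_{kl},$$

this reads $\mathcal I(s,0)=1-\alpha+s^2p(r)k(H)-s^2b+O(s^4)$. Substituting in (8) proves both expansions. ∎

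### B.3 Proof of Theorem 4.2

The statements about the two particular regions follow from Theorem 4.1, because $b$ is linear in $Q$ on $\mathcal F$. For the lower bound, pass to a subsequence attaining the lower limit, which we may assume finite.

Fix $Q\in\mathcal Q$ and a smooth probability density $\pi$ with compact support in $\mathcal O$. Let $c_N(Q)$ be the coverage averaged over $(\theta,y,H)\sim\pi$. We show that $N\{c_N(Q)-c_N(-Q)\}$ has the same limit for $C_N$ as for the asymptotic region.

*The averaged law.* Let $\zeta_N(x,t,\hat y,S)$ be the probability, over the randomisation, that $C_N$ contains $t-sx$ when $(\hat\theta,\hat\mu(\hat\theta),\hat H)=(t,\hat y,S)$. Apply Lemma B.1 and, for fixed $x$, $\epsilon(0)$ and $\Xi$, change variables by

$$\theta=t-sx,\qquad H=S-s\Xi-\tfrac{s^2}2Q[x^2],\qquad y=\hat y-s\epsilon(0)+\tfrac{s^2}2H[x^2]+\tfrac{s^4}{24}Q[x^4].$$

This affine map has Jacobian one. Hence $c_N(Q)=\int\zeta_Nq_{N,Q}+O(N^{-3})$, where

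$$q_{N,Q}=1\{|x|\le\log N\}\,\det S\ \mathbb E\Big[\pi(\theta,y,H)\,\phi\big(Hx+\tfrac{s^2}6Q[x^3]\big)\Big].$$

With $\pi$ now evaluated at $(t,\hat y,S)$, we claim that in $L^1$

$$q_{N,Q}\to\pi\det S\,\phi(Sx), \tag{9}$$

$$N(q_{N,Q}-q_{N,-Q})\to\dot q:=\det S\,\phi(Sx)\big\{\tfrac23\pi\,(Sx)\cdot Q[x^3]-\nabla_S\pi\cdot Q[x^2]\big\}. \tag{10}$$

For (10), write the difference as $\int_{-1}^1\frac d{d\lambda}q_{N,\lambda Q}\,d\lambda$. For fixed $x$, $\lambda$, $\epsilon(0)$ and $\Xi$, the change of variables tends to the identity. So the integrands in both claims converge in $L^1(dt\,d\hat y\,dS)$.

On the support of $\pi(\theta,y,H)$, and for $|x|\le\log N$, the argument of $\phi$ has norm at least $c|x|$. The $L^1$ norms are therefore bounded by $C(1+\|\Xi\|+|x|)^Ce^{-c|x|^2}$. Dominated convergence proves (9) and (10).

*The limiting region.* Along a further subsequence, $\zeta_N$ converges weak-$*$ in $L^\infty$ to some $\zeta$ with values in $[0,1]$. Let $\zeta^*=1\{|Sx|\le r\}$ and $d\nu=\pi\det S\,dx\,dt\,d\hat y\,dS$. The coverage tends to $1-\alpha$, so (9) gives

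$$\int\zeta\,\phi(Sx)\,d\nu=1-\alpha=\int\zeta^*\phi(Sx)\,d\nu.$$

Let $v_r$ be the volume of a ball of radius $r$. Fix $r_1>0$ and consider

$$s^{-D}\det\hat H\ \operatorname{vol}\{t\in C_N:|t-\hat\theta|\le r_1s\},$$

set to zero when $(\hat\theta,\hat\mu(\hat\theta),\hat H)$ lies outside the support of $\pi$. This variable is bounded. By the volume hypothesis it is at most $v_r+o_{\mathbb P}(1)$ under the averaged law.

By (9), the averaged law of $(\hat\theta,\hat\mu(\hat\theta),\hat H)$ converges to $\pi$ in total variation. Taking expectations gives $\int_{|x|\le r_1}\zeta\,d\nu\le v_r$. Letting $r_1\to\infty$, we obtain $\int\zeta\,d\nu\le v_r=\int\zeta^*d\nu$.

We now use the Neyman–Pearson argument. Let $\phi_r$ be the value of $\phi$ on the sphere of radius $r$. The two relations just proved imply

$$\int(\zeta^*-\zeta)\{\phi(Sx)-\phi_r\}\,d\nu\le0.$$

The integrand is non-negative, so $\zeta=\zeta^*$ almost everywhere on $\{\pi>0\}$.

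*Conclusion.* Since $\pi$ is smooth and non-negative, $\nabla\pi$ vanishes wherever $\pi$ does, and so does $\dot q$. By (10),

$$N\{c_N(Q)-c_N(-Q)\}\to\int\zeta^*\dot q.$$

The same limit holds for the asymptotic region, for which $\zeta_N=\zeta^*$ on the support of $q_{N,\pm Q}$. By Theorem 4.1, this limit equals $-2\int b(H,Q)\,\pi$. Finally $|c_N(Q)-c_N(-Q)|\le2\operatorname{Err}(C_N;\mathcal F)$, so

$$\liminf_{N\to\infty}N\operatorname{Err}(C_N;\mathcal F)\ge\Big|\int b(H,Q)\,\pi\Big|.$$

Concentrating $\pi$ at an arbitrary point of $\mathcal O$, and taking the supremum over that point and over $Q$, completes the proof. ∎
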